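# SCOUT-HEDGE: THE MINIMAX NETWORK REGRET OF DISTRIBUTED NON-STOCHASTIC SEQUENCE PREDICTION

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies sequence prediction by $N$ agents on a connected graph, where each agent holds one expert and losses travel one edge per round. We determine the minimax value of the regret averaged over the agents, up to universal constants, for every graph of diameter $D$ and every horizon $T\ge D\ln^2(eN)$. The value is given by a recursion on the sizes of neighborhoods of sets of experts, and a deterministic algorithm, *Scout-Hedge*, attains it. The recursion produces new rates. On the two-dimensional torus, for example, the minimax regret is of order $\sqrt{T\ln N}+(NT\ln^2(e+N^2/T))^{1/3}$.

## 1. INTRODUCTION

Prediction with expert advice gives guarantees without a statistical model of the data. A forecaster who sees the losses of $N$ experts can stay within $O(\sqrt{T\ln N})$ of the best of them over $T$ rounds [1], [2]. When the experts are spread over a network, their losses arrive late. An adversary exploits this by holding losses constant for as long as the news takes to arrive.

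Sahu and Kar [3] study a network in which each agent is the only observer of one expert. Their algorithm *Dist-Hedge* gives every agent regret $O\big(\sqrt{T\ln N\,(1+N^{3/2}r/(1-r))}\big)$, where $1-r$ is the spectral gap of the consensus matrix. In this model every expert is close to some agents. A run of constant losses that hurts distant agents is visible to nearby ones, who can profit from it. We therefore ask how much regret one sequence can inflict on the network *as a whole*, and which feature of the graph decides the amount at a given horizon.

We define a graph parameter $\Gamma_T$ and prove that the minimax average regret has order $\Gamma_T$ whenever $T\ge D\ln^2(eN)$. With $H=\ln(e+N^2/T)$, it takes the following values.

| Network | Order of the minimax average regret |
|---|---|
| Cycle | $\sqrt{T\ln N}+N\ln N$ |
| Torus of dimension $k\ge2$ | $\sqrt{T\ln N}+(NT^{k-1}H^k)^{1/(2k-1)}$ |
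| Bounded-degree expander | $\sqrt{T\ln N}+H\sqrt T$ |

The best earlier worst-case bound that we know for this model is $O(\sqrt{DT\ln N})$. It follows by forwarding all losses and applying the reduction of Weinberger and Ordentlich [4]. Refinements for expert-dependent delays appear in [5]. On the two-dimensional torus with $T=N$, ignoring logarithms, that bound is $N^{3/4}$, the centralized regret is $N^{1/2}$, and the minimax value is $N^{2/3}$. The nearly matching bounds for decentralized online optimization [6] and distributed bandits [7] concern the worst agent, and are stated through the spectral gap. Regret averaged over agents is studied for cooperative bandits in [8], where any agent can observe any arm.

Our proofs borrow several ideas. The recursion is a weighted form of Littlestone's mistake trees [9]. Turning a bound on trees into weights follows the pattern of Talagrand's majorizing measures [10], here applied to net trees [11]. Shifted entropy regularizers appear in [12], and interleaving copies of a forecaster comes from [4].

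Section 2 describes the problem, defines $\Gamma_T$ and proves the lower bound. Section 3 constructs *Scout-Hedge*. Section 4 contains the main results, and Section 5 concludes.

**Graph Notation.** The graph $G=(V,E)$ is undirected and has $N\ge2$ vertices and diameter $D$. Put $d(n,i)=\max\{1,\operatorname{dist}(n,i)\}$ and $\mu(S)=|S|/N$. For $A\subseteq V$ and real $\rho>0$, let
$$B(A,\rho)=\{n\in V: d(n,i)<\rho\text{ for some }i\in A\}.$$
This set is empty for $\rho\le1$ and contains $A$ for $\rho>1$. We write $i$ for $\{i\}$, and $\mathbf e_i$ for the $i$-th unit vector. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constant factors.

## 2. ONLINE LEARNING: NETWORK REGRET

At time $t$, expert $i\in V$ predicts $f_{i,t}\in\mathcal D$, and agent $n\in V$ chooses a probability vector $w^n_t$ over the experts. As in [3], a genie forms the agent's prediction $\hat p_{n,t}=\sum_i w^n_{i,t}f_{i,t}$. The outcome $y_t$ then determines the losses $l_{i,t}=l(f_{i,t},y_t)$. We keep the assumptions of [3].

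**Assumption A1.** *The loss $l$ has values in $[0,1]$ and is convex in the prediction.*

**Assumption A2.** *The decision space $\mathcal D$ is convex.*

**Assumption A3.** *The graph $G$ is connected.*

A *protocol* is a rule under which $w^n_t$ depends only on $G$, $T$, shared randomness, and the losses $l_{i,s}$ with $s\le t-d(n,i)$. *Dist-Hedge* is a protocol. As in that algorithm, the genie's replies are not used to compute weights. The agents can obtain all the permitted losses by forwarding the newest loss of each expert. This takes $N$ numbers per message, as *Dist-Hedge* does.

The *network regret* is
$$\bar R_T=\frac1N\sum_{n\in V}\sum_{t=1}^T l(\hat p_{n,t},y_t)-\min_{i\in V}\sum_{t=1}^T l_{i,t}.$$
Let $R_T^*$ be the infimum over protocols of the supremum of $\mathbb E\bar R_T$ over instances fixed in advance. By convexity, $l(\hat p_{n,t},y_t)\le\langle w^n_t,l_t\rangle$. Equality holds for the linear loss on the simplex with $f_{i,t}=\mathbf e_i$. It therefore suffices to treat the losses $\langle w_t^n,l_t\rangle$ for arbitrary $l_t\in[0,1]^N$.

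Fix $\kappa\in(0,1/2]$, which represents a level of regret per round. Call a radius $\rho$ *admissible* for a nonempty set $A$ if $\mu(B(A,\rho))\le1/2$, and define
$$\lambda(A)=\max_{\rho\text{ admissible}}\ \frac{\rho}{\kappa+\mu(B(A,\rho))}.\tag{1}$$
The maximum is attained at an integer in $[1,D]$, which we call an *optimal radius*. The ratio compares the length of a run of losses on $A$ with the fraction of agents who see the run before it ends.

Set $\Lambda(A)=0$ for singletons. For larger sets, let
$$\Lambda(A)=\max_{A_0,A_1}\Big\{\lambda(A_0)+\min\{\Lambda(A_0),\Lambda(A_1)\}\Big\},\tag{2}$$
where $A_0,A_1$ range over disjoint nonempty subsets of $A$. Finally, write $\Lambda_\kappa=\Lambda(V)$ and
$$\Gamma_T=\sup_{0<\kappa\le1/2}\min\{\kappa T,\Lambda_\kappa\}.\tag{3}$$

**Lemma 2.1.** *The following hold for nonempty sets.*

*(a) If $A\subseteq A'$, then $\lambda(A)\ge\lambda(A')\ge1/\kappa$ and $\Lambda(A)\le\Lambda(A')$.*

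*(b) If $\rho$ is optimal for $A$ and every point of $S$ is within distance $\rho/2$ of $A$, then $B(S,\rho/2)\subseteq B(A,\rho)$ and $\lambda(S)\ge\lambda(A)/2$.*

*(c) If $A_1,\dots,A_k\subseteq A$ are disjoint, then $\Lambda(A)\ge\lambda(A)\lfloor\log_2k\rfloor+\min_m\Lambda(A_m)$.*

*(d) For every $A$,*
$$\lambda(A)\max\{1,\lfloor\log_2|A|\rfloor\}\ \le\ \Lambda_\kappa\ \le\sum_{q\ge0:\ 2^q\le N/2}\ \max_{|S|\ge2^q}\lambda(S).$$

*Proof:* Part (a) follows from the definitions, and (b) from the triangle inequality. For (c), keep $2^{\lfloor\log_2k\rfloor}$ of the sets, divide them into two equal groups, and use induction together with (a).

The first inequality in (d) follows from (c) applied to singletons, and from choosing a point of $A$ as $A_0$ in (2). For the second, start from $V$ and repeatedly pass to the smaller member of a maximizing pair in (2). If that member has size $m$, then $|A_0|\ge m$, and $\Lambda$ decreases by at most $\lambda(A_0)$. The sizes at least halve at each step, so the integers $\lfloor\log_2m\rfloor$ are distinct. ∎

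**Theorem 2.2.** *Under Assumptions A1–A3, $R_T^*\ge\Gamma_T/80$ for every $T\ge1$.*

*Proof:* Fix $\kappa$. We generate random losses in phases, maintaining a set $A$ of surviving experts that starts as $V$. Once $A$ is a singleton, all further losses are zero.

At the start of a phase, take a maximizing pair $A_0,A_1$ in (2) and an optimal radius $\rho$ for $A_0$. Put
$$\beta=\mu(B(A_0,\rho)),\qquad \epsilon=\max\{\kappa,\beta\}\le\tfrac12,\qquad m=\lfloor1/(4\epsilon^2)\rfloor\ge1/(8\epsilon^2).$$
The phase has $m$ blocks of $\rho$ rounds, and is cut short if time $T$ is reached. Let $\tau_1,\dots,\tau_m$ be the actual block lengths and $\tau$ their sum.

For block $b$, draw an independent uniform sign $\xi_b$. Throughout the block, experts in $A_0$ lose $(1+\xi_b)/2$, experts in $A_1$ lose $1/2$, and all others lose $1$. At the end of the phase, whichever of $A_0,A_1$ has lost less survives, with ties broken arbitrarily.

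Condition on the earlier phases. An agent outside $B(A_0,\rho)$ learns nothing about $\xi_b$ during block $b$, so its expected loss per round is at least $1/2$. Every other agent has expected loss at least $1/4$ per round. The expected average loss in the phase is therefore at least $\tau/2-\beta\tau/4$.

The survivors' expected loss is $\tau/2-\frac14\mathbb E|\sum_b\tau_b\xi_b|$. Khintchine's inequality with its optimal constant [13], followed by Cauchy–Schwarz, gives
$$\mathbb E\Big|\sum_b\tau_b\xi_b\Big|\ge\Big(\frac12\sum_b\tau_b^2\Big)^{1/2}\ge\frac{\tau}{\sqrt{2m}}\ge\sqrt2\,\epsilon\tau.$$
The two expected losses thus differ by at least $(\sqrt2-1)\epsilon\tau/4\ge\epsilon\tau/10$. Comparing with an expert who survives every phase,
$$\mathbb E\bar R_T\ge\frac1{10}\,\mathbb E\sum_{\text{phases}}\epsilon\tau .$$

If the phases fill the horizon, the sum is at least $\kappa T$. Otherwise every phase is complete and has $\epsilon\tau\ge\rho/(8\epsilon)\ge\lambda(A_0)/8$. The last phase then ends in a singleton, so by (2) the sum is at least $\Lambda_\kappa/8$. Hence, for each protocol, some fixed sequence forces expected regret at least $\min\{\kappa T,\Lambda_\kappa\}/80$. ∎

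## 3. DISTRIBUTED PREDICTION: SCOUT-HEDGE

In *Scout-Hedge*, all agents compute a common weight vector from old losses. The correction for each recent loss is assigned to agents who have already seen it, and they apply it on behalf of the whole network. An agent can move at most one unit of weight, so the learning rates must be small enough for this assignment to be possible.

Fix $\kappa\in(0,1/2]$ and put $s_j=2^{-j}\Lambda_\kappa$ for $j\ge0$. The learning rates are built from the offsets in the next lemma, which is the main combinatorial step.

**Lemma 3.1.** *There are numbers $\theta_{i,j}\in(0,1]$, for $i\in V$ and $j\ge0$, such that*
$$\sum_{i\in A}\theta_{i,j}\le2^{-j}\quad\text{whenever }\lambda(A)\ge s_j,\tag{4}$$
$$\sum_{j\ge0}s_j\ln(2/\theta_{i,j})\le42\Lambda_\kappa\quad\text{for every }i.\tag{5}$$

*Proof:* We construct three factors in $(0,1]$ and multiply them.

*Step 1: a factor for clusters.* Let $C_0=V$. For $q\ge1$, let $C_q$ be a maximal subset of $C_{q-1}$ with pairwise distances at least $2^q$. Attach each point of $C_{q-1}$ to a nearest point of $C_q$, which is at distance less than $2^q$. The descendants in $C_0$ of a point $x\in C_q$ form a *cell of order $q$* with center $x$. The cells of order $q$ partition $V$, contain their centers, and have diameter less than $2^{q+2}$. Any two cells are nested or disjoint.

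Let $\mathcal P_{-1}$ be the partition into singletons. For $j\ge0$, let $\mathcal P_j$ consist of the maximal sets among the singletons and the cells $Q$ with $\lambda(Q)\ge s_{j+1}$. Then $\mathcal P_j$ is a partition, and $\mathcal P_{j-1}$ refines it. Write $Q_j(i)$ for the part containing $i$.

Within each part of $\mathcal P_j$, rank the parts of $\mathcal P_{j-1}$ as $1,2,\dots$ in decreasing order of $\Lambda$. Let $k_j(i)$ be the rank of $Q_{j-1}(i)$. If $k_j(i)\ge2$, then $Q_j(i)$ is not a singleton, so $\lambda(Q_j(i))\ge s_{j+1}$. In all cases Lemma 2.1(c) gives
$$\Lambda(Q_j(i))\ge\Lambda(Q_{j-1}(i))+s_{j+1}\lfloor\log_2k_j(i)\rfloor .$$
Telescoping yields $\sum_js_j\lfloor\log_2k_j(i)\rfloor\le2\Lambda_\kappa$.

Define $\alpha_{i,j}=\prod_{m=0}^j(2k_m(i)^2)^{-1}$. Since $\sum_k(2k^2)^{-1}<1$, induction on $j$ shows that these numbers sum to at most one over each part of $\mathcal P_j$. Consequently,
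$$\sum_{i\in Q}\alpha_{i,j}\le1\quad\text{for every cell }Q\text{ with }\lambda(Q)\ge s_{j+1}.\tag{6}$$
Using $\sum_{j\ge m}s_j=2s_m$, we also have
$$\sum_js_j\log_2\frac1{\alpha_{i,j}}\le\sum_m2s_m\big(3+2\lfloor\log_2k_m(i)\rfloor\big)\le20\Lambda_\kappa.\tag{7}$$

*Step 2: a factor for small sets.* Put $M_j=2^{2^j+1}$. By Lemma 2.1(d), $\lambda(A)\ge s_j$ implies $|A|<M_j$. Let $Y_j=\{i:\lambda(i)\ge s_j\}$. We claim that
$$\min\{|Y_j|,\lceil\kappa N\rceil\}\le M_{j+1}M_{j+2}\le2^{8\cdot2^j}.\tag{8}$$
An optimal radius for $i\in Y_j$ is at least $\kappa s_j$. By Lemma 2.1(b), the set $B(i,\kappa s_j/2)$ is empty or has $\lambda\ge s_{j+1}$. It therefore has fewer than $M_{j+1}$ points. If (8) failed, we could choose $A\subseteq Y_j$ with $|A|=M_{j+2}$, and it would satisfy $\mu(B(A,\kappa s_j/2))\le\kappa$. Then $\lambda(A)\ge s_j/4=s_{j+2}$, which forces $|A|<M_{j+2}$, a contradiction.

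Let $j(i)$ be the least $j$ with $i\in Y_j$. Define $\gamma_{i,j}=1$ for $j<j(i)$, and
$$\gamma_{i,j}=1/\min\{|Y_{j(i)}|,\lceil\kappa N\rceil\}\quad\text{for }j\ge j(i).$$
Grouping the experts by $j(i)$ gives
$$\sum_{i\in A}\gamma_{i,j}\le j+1+\frac{|A|}{\kappa N}\quad\text{for }A\subseteq Y_j.\tag{9}$$
By (8),
$$\sum_js_j\log_2\frac1{\gamma_{i,j}}\le2s_{j(i)}\cdot8\cdot2^{j(i)}=16\Lambda_\kappa.\tag{10}$$

*Step 3: a factor for radius one.* Let $\delta_j=1/N$ if $s_j\le1/\kappa$, and $\delta_j=1$ otherwise. Lemma 2.1(a) and (d), with $A=V$, give
$$\sum_js_j\log_2(1/\delta_j)\le(2/\kappa)\log_2N\le4\Lambda_\kappa.\tag{11}$$

*Step 4: the product.* Set $\theta_{i,j}=2^{-2j-7}\alpha_{i,j}\gamma_{i,j}\delta_j$. Since $\sum_js_j(2j+8)=20\Lambda_\kappa$, adding (7), (10) and (11) bounds the left side of (5) by $60\Lambda_\kappa\ln2\le42\Lambda_\kappa$.

For (4), let $\lambda(A)\ge s_j$, so that $A\subseteq Y_j$. It suffices to show that
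$$\Sigma:=\sum_{i\in A}\alpha_{i,j}\gamma_{i,j}\delta_j\le2^{j+7}.$$
If $s_j\le1/\kappa$, then $\Sigma\le1$. Otherwise, take an optimal radius $\rho$ for $A$ and put $\beta=\mu(B(A,\rho))$. Then $\rho\ge s_j(\kappa+\beta)>1$, so $|A|\le\beta N$. If $\beta\le64\cdot2^j\kappa$, then (9) gives $\Sigma\le65\cdot2^j$.

Suppose finally that $\beta>64\cdot2^j\kappa$. Let $q\ge0$ be the largest integer with $2^q\le\rho/8$, or $q=0$ if there is none. Cells of order $q$ have diameter at most $\rho/2$, and their centers are more than $\rho/16$ apart. Let $K$ be the number of these cells that meet $A$. By Lemma 2.1(b), each has $\lambda\ge s_{j+1}$, so (6) gives $\Sigma\le K$.

The sets $B(x,\rho/32)$ around the $K$ centers are disjoint subsets of $B(A,\rho)$. One of them has measure at most $\beta/K$. Its center satisfies $\lambda(x)\le\Lambda_\kappa$, and so
$$\kappa+\frac\beta K\ge\frac{\rho}{32\Lambda_\kappa}\ge\frac{2^{-j}\beta}{32}.$$
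As $\kappa<2^{-j}\beta/64$, this gives $K\le64\cdot2^j$. ∎

Define the regularizer $\Psi(p)=\sum_i\psi_i(p_i)$ by
$$\psi_i(x)=12\Big[Dx\ln x+\sum_{j\ge0}s_j\int_0^x\ln(1+z/\theta_{i,j})\,dz\Big].$$
The series converges by (5), and
$$\psi_i''(x)=12\Big[\frac Dx+\sum_{j\ge0}\frac{s_j}{x+\theta_{i,j}}\Big].\tag{12}$$
For a positive probability vector $p$, put $h_i=1/\psi_i''(p_i)$. This is the rate at which the weight of expert $i$ will respond to its losses. By (12),
$$h_i\le\frac{p_i}{12D},\qquad h_i\le\frac{p_i+\theta_{i,j}}{12s_j}\quad\text{for all }j.\tag{13}$$
The key observation is that, up to an error $\kappa$, there are always enough informed agents to supply these responses.

**Lemma 3.2.** *For every such $p$ and all $\rho_1,\dots,\rho_N\in\{1,\dots,D\}$,*
$$2\sum_i\rho_ih_i\le\kappa+\mu\Big(\bigcup_iB(i,\rho_i)\Big).$$
*In particular, $\sum_ih_i\le\kappa/2$.*

*Proof:* Let $\beta$ be the measure of the union. By (13), the left side is at most $1/6$, so we may assume $\beta\le1/2$.

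If $A_j=\{i:\rho_i\ge s_j(\kappa+\beta)\}$ is nonempty, the radius $s_j(\kappa+\beta)$ in (1) shows that $\lambda(A_j)\ge s_j$. Also $\rho_i/(\kappa+\beta)\le\lambda(i)\le s_0$. Hence the least $j_i$ with $i\in A_{j_i}$ satisfies $\rho_i\le2s_{j_i}(\kappa+\beta)$. By (13) and (4),
$$2\sum_i\rho_ih_i\le\frac{\kappa+\beta}3\sum_i(p_i+\theta_{i,j_i})\le\frac{\kappa+\beta}3\Big(1+\sum_{j\ge0}2^{-j}\Big)=\kappa+\beta.$$
For the last claim, take every $\rho_i=1$. ∎

We now state the algorithm in terms of the gains $g_{i,t}=1-l_{i,t}$. Divide time into blocks of $D$ rounds, the last possibly shorter. Block $b$ has three steps.

*Common weights.* Let $Z$ be the total gain vector of blocks $b-2,b-4,\dots$, which every agent knows. Let $p$ maximize $\langle p,Z\rangle-\Psi(p)$ over the simplex. It is positive because $\psi_i'(0+)=-\infty$. Compute the $h_i$, and let $u_i=h_i/\sum_mh_m$.

*Assignment.* Give each pair $(i,k)$, with $i\in V$ and lag $1\le k<D$, a demand of $2h_i$. Agent $n$ has capacity $1/N$ and may serve $(i,k)$ if $d(n,i)\le k$.

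For any collection of pairs, let $\rho_i$ be one more than the largest lag occurring with $i$, or $1$ if there is none. The agents who may serve the collection form the set $\bigcup_iB(i,\rho_i)$. By Lemma 3.2, the collection's demand exceeds their capacity by at most $\kappa$. The max-flow min-cut theorem therefore gives numbers $a_{n,i,k}\ge0$, vanishing unless $d(n,i)\le k$, such that
$$m_n:=\sum_{i,k}a_{n,i,k}\le1,\qquad \bar a_{i,k}:=\frac1N\sum_na_{n,i,k}\le2h_i,\qquad\sum_{i,k}(2h_i-\bar a_{i,k})\le\kappa.\tag{14}$$
All agents select the same solution by a fixed rule.

*Prediction.* Let $\bar m=\frac1N\sum_nm_n$. By (13) and (14), $\bar m\le1/6$ and $\bar mu_i\le2Dh_i\le p_i$. Thus $p^\circ=(p-\bar mu)/(1-\bar m)$ is a probability vector. Let $\tilde g_{i,s}$ equal $g_{i,s}$ if $s$ lies in the current block, and zero otherwise. Agent $n$ uses
$$w_t^n=\underbrace{(1-m_n)p^\circ}_{\text{common part}}+\underbrace{\sum_{i,k}a_{n,i,k}\big[\tilde g_{i,t-k}\mathbf e_i+(1-\tilde g_{i,t-k})u\big]}_{\text{assigned corrections}}.\tag{15}$$
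This is a probability vector, and it involves only losses that have reached agent $n$.

## 4. MAIN RESULTS

We first bound the regret of the algorithm for a fixed $\kappa$.

**Theorem 4.1.** *Under Assumptions A1–A3, for every $\kappa\in(0,1/2]$, every $T$ and every sequence of outcomes, Scout-Hedge satisfies*
$$\bar R_T\le2\kappa T+1008\Lambda_\kappa+24D\ln N.$$

*Proof:* Let $\Phi(Z)=\max_p\{\langle p,Z\rangle-\Psi(p)\}$, with the maximum over the simplex. Fix a block of length $\tau$, with its vectors $Z,p,h,u$. Let $X$ be its total gain vector, and $X_t$ its gain vector before time $t$. Define the symmetric bilinear form
$$[x,y]=\sum_ih_i(x_i-\langle u,x\rangle)(y_i-\langle u,y\rangle)=\sum_ih_ix_i(y_i-\langle u,y\rangle).$$

Averaging (15) over the agents gives
$$\bar w_t=p+\sum_{i,k}\bar a_{i,k}\,\tilde g_{i,t-k}(\mathbf e_i-u).$$
We have $\sum_k\tilde g_{i,t-k}=X_{i,t}$ and $|\langle\mathbf e_i-u,g_t\rangle|\le1$. Replacing each $\bar a_{i,k}$ by $2h_i$ and using (14), we obtain
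$$\langle\bar w_t,g_t\rangle\ge\langle p,g_t\rangle+2[X_t,g_t]-\kappa.$$
Over the block, $2\sum_t[X_t,g_t]=[X,X]-\sum_t[g_t,g_t]$. Lemma 3.2 gives $[g_t,g_t]\le\sum_ih_i\le\kappa$. Therefore
$$\sum_{t\text{ in the block}}\langle\bar w_t,g_t\rangle\ge\langle p,X\rangle+[X,X]-2\kappa\tau.\tag{16}$$

We next show that
$$\Phi(Z+X)-\Phi(Z)\le\langle p,X\rangle+[X,X].\tag{17}$$
Put $y_i=X_i-\langle u,X\rangle\in[-D,D]$. By optimality of $p$, the vector $Z-\nabla\Psi(p)$ has equal coordinates. Hence, for every probability vector $p'$,
$$\langle p',Z+X\rangle-\Psi(p')=\Phi(Z)+\langle p,X\rangle+\sum_iF_i(p_i'),$$
where
$$F_i(x)=(x-p_i)y_i-\big[\psi_i(x)-\psi_i(p_i)-\psi_i'(p_i)(x-p_i)\big].$$
The function $F_i$ is concave on $[0,\infty)$, and (12) gives $F_i'(2p_i)\le D-12D\ln2<0$. Its maximum thus lies in $[0,2p_i]$. On this interval $\psi_i''\ge1/(2h_i)$, again by (12), so
$$F_i(x)\le(x-p_i)y_i-\frac{(x-p_i)^2}{4h_i}\le h_iy_i^2.$$
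Summing over $i$ proves (17).

By (16) and (17), the average gain in the block is at least $\Phi(Z+X)-\Phi(Z)-2\kappa\tau$. These differences telescope over the blocks of each parity. If $Z'$ is the total gain vector of one parity, then for every $i$,
$$\Phi(Z')-\Phi(0)\ge Z_i'-\Psi(\mathbf e_i)+\min\Psi\ge Z_i'-12\cdot42\Lambda_\kappa-12D\ln N,$$
where the last step uses (5). Adding the two parities completes the proof. ∎

Tuning $\kappa$ gives the characterization.

**Theorem 4.2.** *Under Assumptions A1–A3, for every $T\ge1$,*
$$\Gamma_T/80\le R_T^*\le1010\,\Gamma_T+24D\ln N.$$
*If $T\ge D\ln^2(eN)$, then $\Gamma_T\ge D\ln(eN)/24$, and consequently*
$$\Gamma_T/80\le R_T^*\le1600\,\Gamma_T.$$

*Proof:* The lower bound is Theorem 2.2. The function $\kappa\mapsto\Lambda_\kappa$ is continuous, nonincreasing and at least $1/\kappa$. If $\Lambda_{1/2}\ge T/2$, then $\Gamma_T=T/2$ and every protocol meets the upper bound. Otherwise some $\kappa$ satisfies $\kappa T=\Lambda_\kappa=\Gamma_T$, and Theorem 4.1 applies.

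Now let $T\ge D\ln^2(eN)$ and take $\kappa=1/(2\ln(eN))$, so that $\kappa T\ge D\ln(eN)/2$. For two vertices at distance $D$, the sets $B(\cdot,D/2)$ are disjoint. Hence $D/2$ is admissible for one of them, say $a$. Let $S=\{n:\operatorname{dist}(n,a)<D/4\}$.

If $|S|\ge\sqrt N$, then $B(S,D/4)\subseteq B(a,D/2)$ gives $\lambda(S)\ge D/4$. Since $\max\{1,\lfloor\log_2m\rfloor\}\ge\frac13\ln(em)$ for integers $m\ge1$, Lemma 2.1(d) gives $\Lambda_\kappa\ge D\ln(eN)/24$.

If $|S|<\sqrt N$, then $\mu(B(a,D/4))\le N^{-1/2}\le3\kappa$. Thus $\Lambda_\kappa\ge\lambda(a)\ge D/(16\kappa)=D\ln(eN)/8$. In both cases (3) gives the claimed bound on $\Gamma_T$. ∎

On the complete graph, $\lambda\equiv1/\kappa$ and $\Lambda_\kappa=\lfloor\log_2N\rfloor/\kappa$, so the theorem returns the centralized rate. We next evaluate it on sparse networks.

**Theorem 4.3.** *Let $T\ge D\ln^2(eN)$ and $H=\ln(e+N^2/T)$.*

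*(i) On every connected graph, $\sqrt{T\ln N}\lesssim R_T^*\lesssim\sqrt{T\ln N}+N\ln N$. The cycle attains the upper order.*

*(ii) On the $k$-dimensional torus with equal sides, $k\ge2$,*
$$R_T^*\asymp\sqrt{T\ln N}+(NT^{k-1}H^k)^{1/(2k-1)}.$$

*(iii) If all degrees are at most $\Delta$, then $R_T^*\gtrsim\sqrt{T\ln N}+H\sqrt T$. The reverse inequality holds if every set $S$ with $|S|\le N/2$ has at least $c_0|S|$ neighbors outside $S$, where $c_0>0$.*

*The constants are universal in (i), depend on $k$ in (ii), and depend on $\Delta,c_0$ in (iii).*

*Proof:* By Theorem 4.2 it suffices to estimate $\Gamma_T$, and we use Lemma 2.1(d) throughout. Write $v=\kappa N$ and $x=N^2/T$. If $\Lambda_\kappa$ has the order of a sum of two terms, their contributions to (3) can be computed separately. The set $V$ gives $\Lambda_\kappa\gtrsim\kappa^{-1}\ln N$, and this term contributes order $\sqrt{T\ln N}$.

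For the upper bounds, consider a set $A$ with $|A|\ge m$ and optimal radius $\rho$. If $\rho=1$, then $\lambda(A)=1/\kappa$. If $\rho\ge2$, then $b=|B(A,\rho)|$ satisfies $m\le b\le N/2$, and $\lambda(A)=N\rho/(v+b)$.

(i) For $\rho\ge2$, connectedness gives $b\ge\rho$. Hence $\Lambda_\kappa\le(1/\kappa+N)\log_2N$, which gives the upper bound. On the cycle, Theorem 4.2 gives $\Gamma_T\gtrsim D\ln N\asymp N\ln N$.

(ii) For $\rho\ge2$ we have $b\ge(\rho/k)^k$, so $\lambda(A)\le kN(v+m)^{1/k-1}$. Summing over dyadic $m$ gives the upper half of
$$\Lambda_\kappa\asymp\kappa^{-1}\ln N+N(1+v)^{1/k-1}\ln(e+v).\tag{18}$$
For the lower half, take $\rho=(1+v)^{1/k}/8$ and a cube $A$ of side $\lceil\rho\rceil$. The set $B(A,\rho)$ is empty or has at most $(4\rho)^k\le(1+v)/2\le N/2$ points. Thus $\lambda(A)\gtrsim N(1+v)^{1/k-1}$, while $|A|\gtrsim1+v$.

If $x\le1$, the second term of (18) is $O(N)=O(\sqrt T)$. The second term of the claimed rate is then also $O(\sqrt T)$.

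If $x>1$, put $v_*=(xH)^{k/(2k-1)}$. The assumption on $T$ gives $v_*\lesssim N$, so a constant multiple of $v_*$ is an allowed value of $v$. For $v\asymp v_*$, both $\kappa T=vT/N$ and the second term of (18) have order $(NT^{k-1}H^k)^{1/(2k-1)}$. The former increases with $v$, and the latter decreases up to a constant factor. This is therefore its contribution to (3).

(iii) For $v\ge1$, take any $A$ of size $\lfloor\sqrt v\rfloor$ and $\rho=1+\lfloor\log_{\Delta+1}\sqrt v\rfloor$. Then $|B(A,\rho)|\le v$, so $\lambda(A)\ge\rho/(2\kappa)$. Together with the bound from $V$, this gives, for all $v$,
$$\Lambda_\kappa\gtrsim\kappa^{-1}\big(\ln N+\ln^2(e+v)\big).\tag{19}$$

Under the expansion hypothesis, an optimal radius $\rho\ge2$ satisfies $b\ge m(1+c_0)^{\rho-1}$. Hence $\lambda(A)\lesssim N\ln(eb/m)/(v+b)$. This is $O(\kappa^{-1}\ln(ev/m))$ for $m\le v$, and $O(N/m)$ for $m>v$. Summing over dyadic $m$ gives the reverse of (19).

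With $\kappa=y/\sqrt T$, the second term of (19) contributes
$$\sqrt T\sup_{0<y\le\sqrt T/2}\min\{y,\ y^{-1}\ln^2(e+y\sqrt x)\}.$$
The value $y=H/4$ is allowed and makes both entries of order $H$. For $y\ge H$ the second entry is $O(H)$. The contribution is thus of order $H\sqrt T$. ∎

By (i), every connected network has regret of the centralized order once $T\gtrsim N^2\ln N$. By (iii), within the range of the theorem, a bounded-degree network needs $T\ge N^2e^{-O(\sqrt{\ln N})}$ to reach that order. This applies even to expanders, whose diameter is logarithmic and whose spectral gap is constant.

Rule (15) can ask an agent to take a large risk for the network. The last result shows that each agent can still keep the individual guarantee obtained from [4]. It uses the device of anchoring a forecaster to a baseline, taken from [14], [15].

**Theorem 4.4.** *If $T\ge D\ln^2(eN)$, one deterministic protocol has network regret $O(\Gamma_T)$ and gives every agent regret at most $5\sqrt{DT\ln(eN)}$.*

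*Proof:* Fix an agent, and let $w_t$ be its weights under the deterministic protocol of Theorem 4.2. Put $\eta=\frac12\sqrt{D\ln(eN)/T}\le\frac12$ and $z_{i,s}=\langle w_s,l_s\rangle-l_{i,s}$. Define
$$\omega_{i,t}=N^{-2}\prod_{s<t,\ s\equiv t\ (\mathrm{mod}\ D)}(1+\eta z_{i,s}),\qquad W_t=1+\sum_i\omega_{i,t}.$$
These quantities involve only losses that are at least $D$ rounds old. The agent uses $\tilde w_t=(w_t+\omega_t)/W_t$.

Direct substitution gives $W_{t+D}=W_t(1+\eta\langle w_t-\tilde w_t,l_t\rangle)$. In each residue class modulo $D$, the initial value of $W$ is $1+1/N$. Writing $W'$ for its final value and summing over the class,
$$\eta\sum_t\langle w_t-\tilde w_t,l_t\rangle\ge\ln W'-1/N.$$
Since $W'\ge1$, the modification adds at most $D/(\eta N)\le2\sqrt T$ to the agent's total loss. This is $O(\Gamma_T)$ by Theorems 4.2 and 4.3(i).

Also, $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, so $\ln W'\ge-2\ln N+\sum_t(\eta z_{i,t}-\eta^2)$ for every $i$. Adding the $D$ classes bounds the agent's regret by $2D\ln(eN)/\eta+\eta T\le5\sqrt{DT\ln(eN)}$. ∎

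## 5. CONCLUSION

We have determined the minimax network regret in the model of [3], up to universal constants, on every connected graph for $T\ge D\ln^2(eN)$. It is governed by how many agents can see a run of losses on a set of experts before the run ends. *Scout-Hedge* attains it by assigning the response to each recent loss to those agents.

For shorter horizons, our upper bound carries an additional term of order $D\ln N$. The algorithm uses the graph and the horizon, and we have not addressed the cost of computing its offsets. The lower bound does not cover protocols that feed the genie's replies into their weights. A natural next problem is to characterize the regret when the agents are weighted unequally.
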